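\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Inertial Bregman Alternating
Linearized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence proofs for inertial methods usually apply the
Kurdyka--{\L}ojasiewicz (KL) inequality to an auxiliary function, make it
uniform over the cluster set, and telescope it along the iterations. We give
a shorter proof of the theorem of Huang, Wu, and Zeng that bounded sequences
of their inertial Bregman alternating linearized minimization algorithm have
finite length when the objective is a KL function. We sort the steps taken
near one cluster point by size. Up to a constant factor and a geometric
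series, the length of each size class is at most the area of a rectangle.
These rectangles are disjoint, and the KL inequality places them under an
integrable graph. The proof uses the KL property only for the objective and
only at one point, and it allows any desingularizing function.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{etinex} models enhance a dark image by separating
illumination from reflectance, which leads to optimization in two blocks of
variables. For this purpose, Huang, Wu, and Zeng \cite{HWZ} designed an
inertial Bregman alternating linearized minimization algorithm that applies to
a general nonconvex and nonsmooth objective $\Phi$. Their main theorem
\cite[Theorem 2]{HWZ} concerns the pairs $\mathbf w^k=(x^k,x^{k-1})$ of
consecutive iterates. If these are bounded and $\Phi$ is a
Kurdyka--{\L}ojasiewicz (KL) function, then
$\sum_k\|\mathbf w^{k+1}-\mathbf w^k\|<\infty$, and $x^k$ converges to a
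critical point.

Because of inertia, $\Phi(x^k)$ need not decrease. The usual remedy is an
auxiliary function $\Theta$, equal to $\Phi$ plus a quadratic term, for which
one proves a descent estimate and a subgradient estimate. Several tasks then
remain. One shows that $\Theta$ is constant on the cluster set, transfers the
KL property from $\Phi$ to $\Theta$, and makes it uniform over that set. One
treats finite termination separately. Finally, concavity and the
arithmetic--geometric mean inequality yield a recursion that telescopes.

We replace these tasks by a comparison of areas. Table~\ref{tab} places the
argument among earlier ones. Our contributions are the following.
\begin{itemize}
\item We write each update as the exact minimization of $\Phi$ plus a smooth
perturbation. This gives the two basic estimates for both blocks together,
without subdifferential calculus.
\item We bound the total length of \emph{all} steps that end in a small ball
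around a cluster point, using the KL inequality once for each dyadic step
size. These steps need not be consecutive, so we do not have to keep the
iterates in the ball by induction or by uniformization.
\item We obtain the theorem of \cite{HWZ} for its whole parameter range. We
also show that a uniform bound on the kernels, which \cite{HWZ} introduces
within a proof, cannot be omitted.
\end{itemize}

Section~\ref{sec:rel} discusses earlier arguments and fixes definitions, and
Section~\ref{sec:alg} states the algorithm. The entire proof is in
Section~\ref{sec:conv}. Section~\ref{sec:ex} contains two examples, and
Section~\ref{sec:end} concludes.

\begin{table}[t]
\centering
\caption{Ingredients of finite-length proofs}\label{tab}
\begin{tabular}{lclll}
\hline
Proof & Inertia & KL inequality applied to & Localization & Summation\\
\hline
\cite{ABS} & no & objective & induction & telescoping\\
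\cite{BST} & no & objective & uniformization & telescoping\\
\cite{PS,Ochs,HWZ} & yes & auxiliary function & uniformization & telescoping\\
\cite[Theorem 6]{Yang} & no & objective, with $\phi$ then modified
 & uniformization & telescoping\\
\hline
This paper & yes & objective & triangle inequality & disjoint rectangles\\
\hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:rel}
\subsection{Finite-length arguments}
Attouch, Bolte, and Svaiter \cite{ABS} proved finite length for descent
methods from the KL property at one cluster point, with an induction that
keeps the iterates nearby. Bolte, Sabach, and Teboulle \cite{BST} replaced the
induction by a uniformized KL property. Pock and Sabach \cite{PS} and Ochs
\cite{Ochs} applied this scheme to auxiliary functions of inertial block
methods. The analysis closest to \cite{HWZ} is \cite{PS}. The parameter rule
and the descent inequality \eqref{descent} below come from these two papers,
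and we reprove the inequality.

The proof in \cite{HWZ} uses the KL property of $\Theta$, although the
hypothesis concerns $\Phi$. Li and Pong \cite{LP} justified such a transfer
for desingularizing functions of power type. Wang and Wang \cite{WW} proved a
separable sum rule for more general ones, under continuity and strict
concavity assumptions. Alternatively, a quadratic error can be absorbed by
changing the desingularizing function $\phi$. For instance, Yang \cite{Yang}
telescopes $2\phi(t/2)+\sqrt t$ in the analysis of randomized block methods.
We need neither device. We do follow \cite{LP,WW} in reading the KL inequality
as an upper bound on the objective gap at points with a small subgradient.

The idea of passing from tails of a squared speed to integrability on a set of
good times is due to Feireisl and Simondon \cite{FS}, who used it for
parabolic equations and inequalities of power type. Our summation is a
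discrete counterpart for arbitrary $\phi$, carried out by dyadic grouping as
in Cauchy's condensation test. The proof in Section~\ref{sec:conv} does not
invoke any result of the works above.

\subsection{Preliminaries}
All norms are Euclidean. Let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper and
lower semicontinuous.

\begin{definition}[Subdifferentials]
If $f(x)$ is finite, $v\in\widehat\partial f(x)$ means that
$f(u)\ge f(x)+\langle v,u-x\rangle+o(\|u-x\|)$ as $u\to x$. The limiting
subdifferential $\partial f(x)$ consists of the limits of vectors
$v^j\in\widehat\partial f(u^j)$ with $u^j\to x$ and $f(u^j)\to f(x)$. In
particular, $\widehat\partial f(x)\subset\partial f(x)$. The point $x$ is
critical if $0\in\partial f(x)$.
\end{definition}

\begin{definition}[KL property]\label{def:kl}
Let $\partial f(x^*)\ne\emptyset$. We say that $f$ has the KL property at
$x^*$ if there are a neighborhood $U$ of $x^*$, some $\eta\in(0,\infty]$, and
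a continuous concave function $\phi$ on $[0,\eta)$, with $\phi(0)=0$ and with
a continuous positive derivative on $(0,\eta)$, such that
\[
\phi'\bigl(f(x)-f(x^*)\bigr)\operatorname{dist}\bigl(0,\partial f(x)\bigr)\ge1
\quad\text{whenever } x\in U \text{ and } 0<f(x)-f(x^*)<\eta .
\]
A KL function has this property at every point where $\partial f$ is nonempty.
\end{definition}

The Bregman distance of a differentiable kernel $\psi$ is
$D_\psi(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. It is at least
$\frac\rho2\|u-x\|^2$ when $\psi$ is $\rho$-strongly convex. We also use
Taylor's estimate: if $\nabla g$ is $L$-Lipschitz on the segment $[x,u]$, then
\begin{equation}\label{taylor}
|g(u)-g(x)-\langle\nabla g(x),u-x\rangle|\le\tfrac L2\|u-x\|^2 .
\end{equation}

\section{Model with algorithm}\label{sec:alg}
The problem is to minimize
\begin{equation}\label{problem}
\Phi(x)=\theta_1(x_1)+h(x)+\theta_2(x_2),\qquad h=h^+-h^-,
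\end{equation}
over $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. To treat the blocks
together, for a function $f$ of both we write
\[
f_{1,k}(u)=f(u,x_2^k),\qquad f_{2,k}(u)=f(x_1^{k+1},u),
\]
and we put $d^k=x^k-x^{k-1}$. Algorithm~\ref{algo} is the method of \cite{HWZ}
in this notation. The kernels $\psi_1^k,\psi_2^k$ are called
$\psi_k,\varphi_k$ there.

\begin{algorithm}[ht]
\caption{Inertial Bregman alternating linearized minimization \cite{HWZ}}
\label{algo}
\begin{algorithmic}
\STATE Start from $x^{-1}=x^0$.
\FOR{$k=0,1,2,\dots$ and, for each $k$, $i=1,2$}
\STATE $t_i^k=-\nabla h^-_{i,k}(x_i^k+\beta_i^kd_i^k)-\tau_i^k\alpha_i^kd_i^k$,
\STATE $x_i^{k+1}\in\arg\min_u\bigl\{\theta_i(u)+h^+_{i,k}(u)
 +\langle t_i^k,u\rangle+\tau_i^kD_{\psi_i^k}(u,x_i^k)\bigr\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Adding and subtracting $h^-_{i,k}$ shows that
\begin{equation}\label{exact}
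x_i^{k+1}\ \text{minimizes}\ \theta_i+h_{i,k}+e_i^k,\quad\text{where}\quad
e_i^k(u)=h^-_{i,k}(u)+\langle t_i^k,u\rangle+\tau_i^kD_{\psi_i^k}(u,x_i^k).
\end{equation}

\section{Convergence results}\label{sec:conv}
The following assumptions are made for $i=1,2$ and all $k\ge0$.

\begin{assumption}\label{a1}
The functions $\theta_i$ are proper and lower semicontinuous.
\end{assumption}

\begin{assumption}\label{a2}
The smooth terms satisfy three conditions.
\begin{itemize}
\item[(i)] $h$ is differentiable, and $\nabla h$ is Lipschitz on bounded sets.
\item[(ii)] $h^-_{i,k}$ has an $L_i^k$-Lipschitz gradient, where
$L_i^k\le\lambda_i$ for a constant $\lambda_i>0$.
\item[(iii)] $\psi_i^k$ is differentiable and $\rho_i$-strongly convex. On
each bounded set, $\nabla\psi_i^k$ is Lipschitz with a constant independent
of $k$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}
There are $\varepsilon\in(0,1)$, $0<\bar\alpha_i<(1-\varepsilon)\rho_i/2$, and
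$\bar\beta_i>0$ such that $\alpha_i^k\in[0,\bar\alpha_i]$,
$\beta_i^k\in[0,\bar\beta_i]$, and
\[
\tau_i^k=\frac{(1+\varepsilon)\delta_i+(1+\beta_i^k)L_i^k}{\rho_i-\alpha_i^k},
\qquad\text{where}\quad
\delta_i=\frac{(\bar\alpha_i+\bar\beta_i\rho_i)\lambda_i}
{(1-\varepsilon)\rho_i-2\bar\alpha_i}.
\]
In particular, the $\tau_i^k$ are bounded.
\end{assumption}

\begin{remark}
These are the conditions used in \cite{HWZ}, except that we need no lower
bounds on $\Phi$ or on $L_i^k$. The Lipschitz bound in
Assumption~\ref{a2}(iii) is not among the numbered assumptions there. It
enters the proof of the subgradient estimate through the constants
$L_\psi=\sup_kL_{\psi_k}$ and $L_\varphi=\sup_kL_{\varphi_k}$. The theorem is
false if this bound is omitted; see Section~\ref{sec:kernel}.
\end{remark}

Throughout this section, Assumptions~\ref{a1}--\ref{a3} hold, $\{x^k\}$ is
generated by Algorithm~\ref{algo}, and $x^*$ is a cluster point of $\{x^k\}$.
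For $k\ge1$, define the step length and the objective gap
\[
s_k=\|\mathbf w^k-\mathbf w^{k-1}\|=\bigl(\|d^k\|^2+\|d^{k-1}\|^2\bigr)^{1/2},
\qquad F_k=\Phi(x^k)-\Phi(x^*).
\]
The gaps may have either sign and need not be monotone. Put
$c=\frac\varepsilon2\min\{\delta_1,\delta_2\}$ and
$b=\frac12(\delta_1+\delta_2)$.

\begin{lemma}\label{lem1}
The value $\Phi(x^*)$ is finite, and for every $k\ge1$,
\begin{equation}\label{tail}
c\sum_{j\ge k}s_j^2\le F_k+bs_k^2<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $k$, omit these indices from the parameters, and let
$\kappa=\beta L+\alpha\tau$. The formula for $\tau$ says that
$\rho\tau-L=(1+\varepsilon)\delta+\kappa$. The formula for $\delta$ gives
$(\alpha+\beta\rho)L\le((1-\varepsilon)\rho-2\alpha)\delta$, so
\[
(\rho-\alpha)\kappa=(\alpha+\beta\rho)L+(1+\varepsilon)\alpha\delta
\le(1-\varepsilon)(\rho-\alpha)\delta .
\]
Thus $\kappa\le(1-\varepsilon)\delta$. By the definition of $t_i^k$,
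\begin{equation}\label{grad}
\|\nabla e_i^k(x_i^k)\|=\|\nabla h^-_{i,k}(x_i^k)+t_i^k\|\le\kappa\|d_i^k\| .
\end{equation}

Now let $k\ge1$. The values $\theta_i(x_i^k)$ are finite, since the
subproblems have proper objectives. By \eqref{exact}, updating block $i$
lowers $\Phi$ by at least $e_i^k(x_i^{k+1})-e_i^k(x_i^k)$. By \eqref{grad},
strong convexity of the kernel, and \eqref{taylor} for $h^-_{i,k}$, this
quantity is at least
\[
-\kappa\|d_i^k\|\|d_i^{k+1}\|
+\frac{(1+\varepsilon)\delta+\kappa}{2}\|d_i^{k+1}\|^2
\ \ge\ \frac{(1+\varepsilon)\delta}{2}\|d_i^{k+1}\|^2
-\frac{(1-\varepsilon)\delta}{2}\|d_i^k\|^2 .
\]
With $Q_k=\frac12\sum_i\delta_i\|d_i^k\|^2$, the two blocks together give
\begin{equation}\label{descent}
\Phi(x^k)-\Phi(x^{k+1})\ge Q_{k+1}-Q_k+cs_{k+1}^2 .
\end{equation}
Sum from $k$ to $N-1$, discard $Q_N\ge0$, and let $N\to\infty$ along a
subsequence with $x^N\to x^*$. Lower semicontinuity yields
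\[
\Phi(x^*)+c\sum_{j>k}s_j^2\le\Phi(x^k)+Q_k .
\]
Since $Q_k+cs_k^2\le bs_k^2$, both assertions follow.
\end{proof}

\begin{lemma}\label{lem2}
Let $B$ be the open unit ball around $x^*$. There is $C>0$ such that, for
every $k\ge1$ with $x^k\in B$, some vector $v^k$ with $\|v^k\|\le Cs_k$
satisfies
\begin{equation}\label{minor}
\Phi(u)\ge\Phi(x^k)+\langle v^k,u-x^k\rangle-C\|u-x^k\|^2
\qquad\text{for all }u\in B .
\end{equation}
In particular, $v^k\in\partial\Phi(x^k)$.
\end{lemma}

\begin{proof}
We argue at the index $k+1$, so let $x^{k+1}\in B$. Adding the two problems in
\eqref{exact} shows that $x^{k+1}$ minimizes $\Phi+G$, where
\[
G(u)=h(u_1,x_2^k)+h(x_1^{k+1},u_2)-h(u)+e_1^k(u_1)+e_2^k(u_2).
\]
The steps are bounded by Lemma~\ref{lem1}. Hence $B$ and all such $x^k$ lie in
a fixed product of two balls. On this set, Assumption~\ref{a2} and the
boundedness of $\tau_i^k$ give a common Lipschitz constant $M$, independent of
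$k$, for $\nabla h$, $\nabla e_i^k$, and $\nabla G$. Take
$v^{k+1}=-\nabla G(x^{k+1})$. Since
$\Phi(u)-\Phi(x^{k+1})\ge G(x^{k+1})-G(u)$, estimate \eqref{taylor} gives
\eqref{minor} for any $C\ge M/2$. Moreover,
\[
\nabla G(x^{k+1})=\Bigl(\nabla_{x_1}h(x_1^{k+1},x_2^k)-\nabla_{x_1}h(x^{k+1})
+\nabla e_1^k(x_1^{k+1}),\ \ \nabla e_2^k(x_2^{k+1})\Bigr).
\]
By \eqref{grad},
$\|\nabla e_i^k(x_i^{k+1})\|\le\delta_i\|d_i^k\|+M\|d_i^{k+1}\|$. Therefore
$C=3M+\delta_1+\delta_2$ suffices.
\end{proof}

\begin{theorem}\label{thm1}
Every cluster point $x^*$ of $\{x^k\}$ is a critical point of $\Phi$.
\end{theorem}

\begin{proof}
By \eqref{tail}, $s_k\to0$ and $\Phi(x^k)\ge\Phi(x^*)-bs_k^2$. Insert the
latter bound in \eqref{minor} and pass to the limit along a subsequence
converging to $x^*$. This gives $\Phi(u)\ge\Phi(x^*)-C\|u-x^*\|^2$ on $B$, so
$0\in\widehat\partial\Phi(x^*)$.
\end{proof}

\begin{theorem}\label{thm2}
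Under Assumptions~\ref{a1}--\ref{a3}, let $\{x^k\}$ be generated by
Algorithm~\ref{algo}. If $\Phi$ has the KL property at a cluster point $x^*$
of $\{x^k\}$, then
\[
\sum_{k\ge0}\|\mathbf w^{k+1}-\mathbf w^k\|<\infty,\qquad
\mathbf w^k\to(x^*,x^*),\qquad 0\in\partial\Phi(x^*).
\]
In particular, these conclusions hold for some $x^*$ whenever
$\{\mathbf w^k\}$ is bounded and $\Phi$ is a KL function.
\end{theorem}

\begin{proof}
Criticality is Theorem~\ref{thm1}. That theorem also reduces the last
statement to the first, since a bounded sequence has a cluster point and
$\partial\Phi$ is nonempty there.

Take $U,\eta,\phi$ from Definition~\ref{def:kl}, decreasing $\eta$ so that
$\int_0^\eta\phi'<\infty$. Choose $r\in(0,1)$ such that the ball of radius $r$
around $x^*$ lies in $U$ and $Cr(r+\sup_js_j)<\eta$. Let
\[
J=\{k\ge1:\|x^k-x^*\|<r\}.
\]
For $k\in J$, inequality \eqref{minor} with $u=x^*$ gives $F_k<\eta$. As
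$\phi'$ is nonincreasing, the KL inequality and Lemma~\ref{lem2} imply
\begin{equation}\label{height}
Cs_k\,\phi'(t)\ge1\qquad\text{for }k\in J\text{ and }0<t<F_k .
\end{equation}
(This is vacuous if $F_k\le0$.)

\emph{The steps indexed by $J$ have finite total length.}
Sort them by size into the classes
\[
J_m=\{j\in J:\ 2^{-m}<s_j\le2^{1-m}\},\qquad m\ge1 .
\]
This omits only steps of length zero and finitely many steps longer than $1$.
Discard the empty classes. Let $k$ be the first index in $J_m$, and put
$a_m=\max\{F_k,0\}$. By \eqref{tail},
\[
c\sum_{j\in J_m}s_j\ \le\ 2^mc\sum_{j\ge k}s_j^2\ \le\ 2^ma_m+4b\,2^{-m}.
\]
The rectangle $(0,a_m)\times(2^{m-2},2^{m-1})$ has area $2^ma_m/4$, and by
\eqref{height} it lies under the graph of $C\phi'$. Different values of $m$
give disjoint rectangles. Consequently,
\[
c\sum_m\sum_{j\in J_m}s_j\ \le\ 4C\int_0^\eta\phi'(t)\,dt+4b<\infty .
\]

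\emph{The set $J$ contains all large indices.}
Choose $K\ge1$ with $\sum_{j\in J,\,j>K}s_j<r/2$, and suppose that some index
$k\ge K$ is not in $J$. Pick $N>k$ with $\|x^N-x^*\|<r/2$, and let $\ell\ge k$
be the last index before $N$ that is not in $J$. Then
\[
\frac r2<\|x^N-x^\ell\|\le\sum_{j=\ell+1}^Ns_j<\frac r2,
\]
a contradiction. Hence $\sum_ks_k<\infty$, and $\{x^k\}$ converges to its
cluster point $x^*$.
\end{proof}

\begin{remark}
The convergence of the auxiliary values $\Theta(\mathbf w^k)=\Phi(x^k)+Q_k$,
stated in \cite[Theorem 1]{HWZ}, was not needed. It too follows from the
lemmas, without the KL property. These values are nonincreasing by
\eqref{descent}. Their limit is at least $\Phi(x^*)$ by lower semicontinuity,
and at most $\Phi(x^*)$ by \eqref{minor} with $u=x^*$.
\end{remark}

\begin{remark}
The Lipschitz bound on the kernels is used only in Lemma~\ref{lem2}. Since
$s_k\to0$, it suffices to have it on a neighborhood of $x^*$, after shrinking
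$B$ and ignoring finitely many indices. Thus kernels with restricted domains
are covered as well, provided they are differentiable at the iterates and
satisfy this local bound.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{The Retinex model}
For an image $S$, a fixed edge map $g$, and weights $\mu,\nu>0$, the total
variation model of \cite{HWZ} is
\[
\Phi(x)=\|\nabla x_1\|_1+\frac\mu2\|\nabla x_2-\nabla g\|^2
+\frac\nu2\|x_1-x_2-\log S\|^2 ,
\]
where $\nabla$ is the discrete image gradient. It has the form
\eqref{problem}, with $h^+=0$ and with $-h^-$ equal to the last term. It is
continuous and semialgebraic, and every such function is a KL function
\cite{BST}. Take kernels $\psi_i^k(u)=\frac12\langle M_i^ku,u\rangle$, where
the symmetric matrices $M_i^k\succeq\rho_iI$ are bounded in $k$, and choose
parameters as in Assumption~\ref{a3}. By Theorem~\ref{thm2}, every sequence of
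iterates with a cluster point has finite length. Its limit is a minimizer,
because this $\Phi$ is convex.

\subsection{The kernel bound cannot be omitted}\label{sec:kernel}
Let $n_1=2$, $n_2=1$, $\theta_i=h^+=0$, and $h^-=-\frac12\|x\|^2$. Then
$\Phi=\frac12\|x\|^2$ is a nonnegative KL function. Take
$\rho_i=L_i^k=\lambda_i=1$, $\alpha_i^k=\beta_i^k=0$, and any admissible
$\varepsilon,\bar\alpha_i,\bar\beta_i$, so that $\tau_1^k$ is a constant
$\tau>1$. With $x_2^0=0$ and $\psi_2^k(u)=u^2/2$, the second block stays at
zero.

Write $R_k=\|x_1^k\|$ and $\sigma_k=1/(k+2)$, and start with $R_0=1$. At step
$k$, choose orthonormal coordinates $(p,q)$ in which
$x_1^k=R_k\bigl(\sqrt{1-\sigma_k^2},\sigma_k\bigr)$, and use the $1$-strongly
convex kernel
\[
\psi_1^k(p,q)=\tfrac12\bigl(\sigma_k^{-2}p^2+q^2\bigr).
\]
The update multiplies $p$ by $1-\sigma_k^2/\tau$ and $q$ by $1-1/\tau$. Hence
\[
(1-\sigma_k^2)^{3/2}R_k\le R_{k+1}\le R_k,\qquad
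\|d^{k+1}\|\ge R_k\sigma_k/\tau .
\]
Since $\prod_{k\ge0}(1-\sigma_k^2)=1/2$, we have $2^{-3/2}\le R_k\le1$. The
sequence is therefore bounded and has infinite length. The only hypothesis
that fails is the uniformity in $k$ in Assumption~\ref{a2}(iii).

\section{Conclusion}\label{sec:end}
We derived the finite-length theorem of \cite{HWZ} from a bound on the tails
of $\sum_ks_k^2$ and a quadratic lower bound for $\Phi$ at each iterate near a
cluster point. Sorting the steps by size then turns the KL inequality into a
comparison of areas. The algorithm enters only through Lemmas~\ref{lem1} and
\ref{lem2}, so the argument applies to any method with these two estimates,
whether or not its objective values decrease.

\end{document}
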